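\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\X}{\mathcal X}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}
\title{The Minimax Regret of Multimodal Online Federated Learning with Missing Modalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Devices in the Internet of Things learn from several sensor streams, any of which can fail without warning. Wang et al.\ modeled this situation as multimodal online federated learning (MMO-FL). They gave a regret bound of order $\sqrt T+(1-\beta)T$ when every client can update at least a fraction $\beta$ of the $M+1$ blocks of the model in each round. We find the optimal form of this bound. For $K$ clients, blocks of radius $R$ and block gradients of norm at most $L$, a new server rule has regret at most
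\[
K(M+1)LR\,\bigl[(1-\beta)T+\beta\sqrt T\,\bigr].
\]
The rule knows neither $\beta$ nor the future failures. When the blocks lie in Euclidean balls of dimension $D\ge2$, this expression is exactly the minimax regret, for every horizon and any number of local iterations. On the boxes used by Wang et al., the linear term is exact and the second term is optimal up to a factor $\sqrt{1-1/D}$. In each fixed dimension we also determine the minimax regret up to $o(\sqrt T)$ in terms of the value of the game with complete data. The new rule discounts what has been learned about a modality while it is missing. Every no-regret rule that instead freezes missing blocks pays asymptotically at least twice the optimum. Finally, we find the optimal cost of replacing missing gradients by estimates of known accuracy.
\end{abstract}

\section{Introduction}
A node in the Internet of Things (IoT) often carries a camera, a microphone and other sensors. Its data arrive continuously, and bandwidth and privacy limit what can be sent to a data center. It is therefore natural to train a shared model online and in federated fashion. The model has one encoder for each modality and a head that combines their outputs. When a sensor fails, its client cannot compute the gradient of the corresponding encoder.

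Wang et al.\ \cite{wang} formalized this problem as multimodal online federated learning (MMO-FL). There are $K$ clients, $T$ rounds and $M+1$ parameter blocks, each in $[-\sigma,\sigma]^D$. Failures are arbitrary, except that each client retains a fraction $\beta$ of the blocks in each round. With $E$ local iterations, step size $\eta$, block gradient bound $L$ and smoothness $\varphi$, their main result \cite[Theorem 3]{wang} states the regret bound
\begin{equation}\label{eq:old}
\frac{K\|\Theta^1-\Theta^*\|^2}{2\eta E}+(5-2\beta)\eta TK(M+1)L^2+2\eta TDK(M+1)^2\varphi\sigma L+\frac{2(1-\beta)(M+1)TDK\sigma L}{E}.
\end{equation}
No lower bound accompanies it, so it does not tell us which part of the regret is caused by the failures and which by the algorithm or its analysis.

This paper answers that question. The main difficulty is that failures can move. An adversary may show a modality until the learner trusts it, then hide it and reverse its loss while attacking another modality. Against federated averaging, such a reversal costs the diameter of the block in every round. We show that a suitable learner makes these tactics useless, so that an optimal adversary simply removes the same modalities throughout. Let $R$ be the radius of a block, which is $\sigma\sqrt D$ for the box. The contributions are the following.

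\begin{enumerate}
\item We give a server rule, Discounted Modality Aggregation (DMA), with
\begin{equation}\label{eq:new}
\Reg_T\le K(M+1)LR\,\bigl[(1-\beta)T+\beta\sqrt T\,\bigr]
\end{equation}
for $E=1$ (Theorem~\ref{thm:upper}). It needs no smoothness and no knowledge of $\beta$. The linear term is $2\sqrt D$ times smaller than that of \eqref{eq:old} at $E=1$, and only the available blocks contribute to the $\sqrt T$ term. Further local iterations add a term that vanishes with the step size (Theorem~\ref{thm:local}).

\item We prove that \eqref{eq:new} is exactly the minimax regret on balls of dimension at least two. The same algorithm is exactly minimax for every limit on the number of faulty rounds. On the box, only a factor $\sqrt{1-1/D}$ in the $\sqrt T$ term separates our upper and lower bounds (Theorem~\ref{thm:lower}). A second algorithm closes this gap up to $o(\sqrt T)$ in every fixed dimension (Theorem~\ref{thm:fixed}).

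\item We show that the server rule has to change: freezing missing blocks, as averaging does, doubles the leading term (Theorem~\ref{thm:frozen}). We also show that the decay of \eqref{eq:old} with $E$ cannot be correct.

\item When missing gradients are estimated with known error bounds, we show that the minimax regret is $R$ times the sum of those bounds, up to $O(\sqrt T)$ (Theorem~\ref{thm:impute}).
\end{enumerate}

Section~II discusses earlier work, and Section~III defines the problem. Section~IV describes the workflow with DMA. Section~V states the regret bounds, Section~VI treats estimated gradients, and Section~VII concludes. The proofs are in the appendices.

\section{Related Work}
\subsection{Online and Multimodal Federated Learning}
Regret bounds for unimodal federated learning appear in \cite{mitra,patel}, and in \cite{sahu} for adversaries that choose data distributions. The closest work to ours is \cite{wang}, whose model we adopt. Its sequel \cite{wang2} also treats partly missing and noisy modalities. Recent federated methods for missing modalities include block-wise aggregation \cite{blossom}, role-aware server optimization \cite{shi} and hybrid data partitions \cite{wu}. We know of no earlier matching upper and lower bounds for MMO-FL under adversarial failures.

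\subsection{Minimax Online Learning}
Online gradient descent has regret $O(\sqrt T)$ with complete feedback \cite{zinkevich}. Abernethy, Bartlett, Rakhlin and Tewari \cite{abrt} proved that the minimax regret on a ball of dimension at least three is exactly $LR\sqrt T$. Other exactly solved games appear in \cite{mcmahan}.

We take the square-root potential, the associated prediction and the orthogonal adversary from \cite{abrt}. The treatment of constraints is the reduction of Cutkosky and Orabona \cite{co}, in the norm-preserving form of \cite{cutkosky}. Our lower bound for the box uses a walk that drives coordinates to the boundary, an idea from discrepancy theory \cite{lm}. Averaging minimax strategies over a random horizon, which we use for Theorem~\ref{thm:fixed}, appears in \cite{luo}. The main new ingredient is the update for missing feedback, together with the inequality \eqref{eq:miss} that justifies it.

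\subsection{Learning with Missing or Corrupted Feedback}
If observations fail at random, reweighting can give sublinear regret \cite{neu,gokcesu}. This is not possible for adversarial failures. Van Erven et al.\ \cite{vanerven} allow adversarial outliers, but exclude the outlying rounds from the regret. Zhang and Cutkosky \cite{zc} count all rounds and use regularization to offset corrupted gradients. For a single learner and $k$ corruptions they obtain the order $\sqrt T+k$, up to logarithmic factors, with a lower bound of that order.

On a bounded domain, the standard argument recalled in \cite[Section 3]{zc} charges the diameter $2R$ for each unit of gradient error. For MMO-FL it yields $2(1-\beta)K(M+1)LRT+O(\sqrt T)$, which is the best earlier guarantee that we know. Thus the order of growth in $T$ was understood. Our results use the fact that a failure is visible to the client to halve this leading term, and they determine the minimax value itself.

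\section{System Model}
Table~\ref{tab} lists the notation. Norms are Euclidean unless marked otherwise.

\begin{table}[ht]
\centering
\caption{Key Notation}\label{tab}
\begin{tabular}{cl}
\toprule
Symbol & Meaning\\
\midrule
$K,\ M,\ T,\ E$ & Numbers of clients, modalities, rounds and local iterations\\
$\X,\ D,\ R$ & Domain, dimension and radius of one block\\
$L,\ \eta$ & Bound on block gradients, local step size\\
$\mathcal M_k^t,\ q_k^t$ & Set of available blocks, number of missing blocks\\
$a,\ q$ & $\beta(M+1)$ and $(1-\beta)(M+1)$\\
$H$ & Limit on the number of faulty rounds of each client\\
$w_t$ & $\sqrt{T-t+1}-\sqrt{T-t}$\\
\bottomrule
\end{tabular}
\end{table}

A model is a vector $\Theta=(\theta^0,\dots,\theta^M)$ with blocks in $\mathbb R^D$. Block $0$ is the head, and the others are the modality encoders. Each block of the global model belongs to a compact convex set $\X$, and $R=\max_{u\in\X}\|u\|>0$. The \emph{box} is $\X=[-\sigma,\sigma]^D$, and the \emph{ball} is $\X=\{u:\|u\|\le R\}$.

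In round $t=1,\dots,T$, the server first chooses $\Theta^t=(\theta^{t,0},\dots,\theta^{t,M})$. Client $k$ then has a loss $F_k^t:\mathbb R^{(M+1)D}\to\mathbb R$ and a set $\mathcal M_k^t\subseteq\{0,\dots,M\}$ of available blocks, which contains the head. As in \cite{wang}, the client can evaluate the partial gradient $\nabla_mF_k^t$ for $m\in\mathcal M_k^t$, and it learns nothing else about the loss. We write $q_k^t=M+1-|\mathcal M_k^t|$ and call the round \emph{faulty} for client $k$ if $q_k^t>0$. With the normalization used in the theorems of \cite{wang}, the regret is
\[
\Reg_T=\sum_{t=1}^T\sum_{k=1}^KF_k^t(\Theta^t)-\min_{\Theta\in\X^{M+1}}\sum_{t=1}^T\sum_{k=1}^KF_k^t(\Theta).
\]

A \emph{learner} is any rule, possibly randomized, that chooses $\Theta^t$ from the feedback of earlier rounds. It knows $T$, $L$ and $\X$. In our lower bounds it may evaluate the available partial gradients at any number of points, and communication is unrestricted.

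\section{The Workflow of MMO-FL with Discounted Modality Aggregation}
The clients train as in \cite{wang}. The server keeps a vector $S^m\in\mathbb R^D$ for each block, initially zero. Let $s=T-t+1$ be the number of remaining rounds. Round $t$ has four steps.

\subsubsection{Server -- Model Broadcast}
The server computes
\begin{equation}\label{eq:play}
z^m=\frac{R\,S^m}{\sqrt{\|S^m\|^2+s}},\qquad \theta^{t,m}=\Pi_\X(z^m),
\end{equation}
and broadcasts $\Theta^t$. Here $\Pi_\X$ is the Euclidean projection, which on the box clips each coordinate.

\subsubsection{Client -- Local Training}
Client $k$ sets $\Theta_k^{t,0}=\Theta^t$. For $\tau=0,\dots,E-1$, it updates the blocks of its local model by
\[
\theta_k^{t,\tau+1,m}=\theta_k^{t,\tau,m}-\eta\,\mathbf 1\{m\in\mathcal M_k^t\}\,\nabla_mF_k^t(\Theta_k^{t,\tau}).
\]

\subsubsection{Client -- Upload}
Each client sends $\Theta_k^{t,E}$ and $\mathcal M_k^t$. These determine a normalized gradient and a missing fraction for each block:
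\begin{equation}\label{eq:gh}
g^{t,m}=\frac1{KL\eta E}\sum_{k=1}^K\bigl(\theta^{t,m}-\theta_k^{t,E,m}\bigr),\qquad
h^{t,m}=\frac{|\{k:m\notin\mathcal M_k^t\}|}{K}.
\end{equation}
If block gradients have norm at most $L$, then $\|g^{t,m}\|\le1-h^{t,m}$.

\subsubsection{Server -- Discounted Aggregation}
Let $\nu^m$ be the unit vector in the direction of $z^m-\theta^{t,m}$, or zero if these two points coincide. The server sets
\begin{equation}\label{eq:update}
\hat g^{t,m}=g^{t,m}-\min\{\ip{g^{t,m}}{\nu^m},0\}\,\nu^m,\qquad
S^m\leftarrow\Bigl(1-\frac{h^{t,m}}{\sqrt s}\Bigr)S^m-\hat g^{t,m}.
\end{equation}

The factor $1-h^{t,m}/\sqrt s$ moves an unobserved block toward the origin, which protects it against losses that it cannot see. On a box or a ball, the server needs $O(K(M+1)D)$ operations per round, as it does for averaging.

\section{Theoretical Analysis}
We first bound the regret of DMA for $E=1$ and for $E>1$. We then give the lower bounds and compare DMA with averaging. The assumptions are those of \cite{wang}, with the same numbering.

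\begin{assumption}\label{a:convex}
Every $F_k^t$ is convex and differentiable.
\end{assumption}
\begin{assumption}\label{a:lip}
$\|\nabla_mF_k^t(\Theta)\|\le L$ for all $t,k,m$ and $\Theta$.
\end{assumption}
\begin{assumption}\label{a:smooth}
Any two local iterates $\Theta,\Theta'$ of client $k$ in round $t$ satisfy $\|\nabla F_k^t(\Theta)-\nabla F_k^t(\Theta')\|\le\varphi\|\Theta-\Theta'\|$.
\end{assumption}
\begin{assumption}\label{a:dom}
The global models and the comparator belong to $\X^{M+1}$.
\end{assumption}
\begin{assumption}\label{a:beta}
$|\mathcal M_k^t|\ge\beta(M+1)$ for all $t$ and $k$.
\end{assumption}

In \cite{wang}, $\X$ is the box and the iterates are assumed to stay in it. Here \eqref{eq:play} enforces this for the global models. Assumption~\ref{a:smooth} is used only for the second part of Theorem~\ref{thm:local}. Rounding $\beta$ upward if necessary, we may suppose that
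\[
a=\beta(M+1)\ge1\qquad\text{and}\qquad q=(1-\beta)(M+1)
\]
are integers.

We also allow a limit $H\in\{0,\dots,T\}$ on the number of faulty rounds of each client. The setting of \eqref{eq:old} is $H=T$, while the experiments of \cite{wang} have $H<T$. Define
\begin{equation}\label{eq:B}
\mathcal B_T(H)=KLR\Bigl[a\sqrt T+q\bigl(H+\sqrt{T-H}\bigr)\Bigr].
\end{equation}
Then $\mathcal B_T(T)=KLR(qT+a\sqrt T)$ is the right-hand side of \eqref{eq:new}.

\subsection{DMA with one local iteration}
\begin{theorem}\label{thm:upper}
Under Assumptions \ref{a:convex}, \ref{a:lip} and \ref{a:dom}, DMA with $E=1$ satisfies
\begin{equation}\label{eq:path}
\Reg_T\le LR\Bigl[K(M+1)\sqrt T+\sum_{t=1}^T\sum_{k=1}^Kq_k^t(1-w_t)\Bigr]
\end{equation}
for every sequence of losses and failures. If Assumption~\ref{a:beta} also holds and each client has at most $H$ faulty rounds, then the right-hand side is at most $\mathcal B_T(H)$.
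\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

DMA is deterministic, so the bound also holds when the losses and failures react to the learner. Different clients may lose different modalities. Neither $\beta$ nor $H$ is an input of the algorithm.

\subsection{DMA with several local iterations}
\begin{theorem}\label{thm:local}
For every $E\ge1$ and $\eta>0$, the bounds of Theorem~\ref{thm:upper} hold with the additional term
\[
K(M+1)TL^2\,\eta(E-1).
\]
Under Assumption~\ref{a:smooth}, this term may be replaced by $\frac13K(M+1)TL^2\varphi\,\eta^2E(E-1)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:local}.
\end{proof}

With $\eta=1/(E\sqrt T)$, local drift therefore costs at most $K(M+1)\varphi L^2/3$, whatever $T$ and $D$ are. At the same step size, the smoothness term of \eqref{eq:old} grows like $D(M+1)^2\sqrt T$.

\subsection{The minimax regret}
Let $\Reg_T^*(H)$ be the infimum, over all learners, of the worst-case expected regret. The worst case is taken over fixed sequences of losses and failures that satisfy Assumptions \ref{a:convex}, \ref{a:lip} and \ref{a:beta} and have at most $H$ faulty rounds per client. The learner may know $\beta$ and $H$. All our lower bounds use affine losses, so they remain valid under Assumption~\ref{a:smooth} for every $\varphi\ge0$.

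\begin{theorem}\label{thm:lower}
Let $D\ge2$, and let $K$, $M$, $T$, $\beta$ and $H$ be arbitrary.
\begin{enumerate}
\item[(a)] On the ball, $\Reg_T^*(H)=\mathcal B_T(H)$.
\item[(b)] On the box, where $R=\sigma\sqrt D$,
\[
KLR\Bigl[qH+\sqrt{1-1/D}\,\bigl(a\sqrt T+q\sqrt{T-H}\bigr)\Bigr]\le\Reg_T^*(H)\le\mathcal B_T(H).
\]
If $T$ divides $D$, then $\Reg_T^*(T)=\mathcal B_T(T)$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

On the ball, a single algorithm is thus exactly minimax for all pairs $(\beta,H)$. It uses one gradient evaluation per client and round, while the lower bound permits any number. Local iterations therefore do not reduce the minimax regret.

For a box of fixed dimension, the remaining gap is already present in the game with complete data. Let $\psi(S)=\max_{u\in\X}\ip Su$, and define
\begin{equation}\label{eq:V}
V_0=\psi,\qquad V_n(S)=\min_{x\in\X}\max_{\|e\|\le1}\bigl\{\ip ex+V_{n-1}(S-e)\bigr\},\qquad v_n=V_n(0).
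\end{equation}
By backward induction, $v_n$ is the minimax regret of a deterministic learner in $n$ rounds of ordinary online linear optimization on $\X$, with gradients of norm at most one. For the box, Theorem~\ref{thm:upper} and the construction in Appendix~\ref{app:lower} give $\sigma\sqrt{(D-1)T}\le v_T\le\sigma\sqrt{DT}$.

\begin{theorem}\label{thm:fixed}
Suppose that $\X=-\X$ and that $\X$ contains the ball of radius $r>0$ about the origin. There is an absolute constant $C$ such that, for all $D\ge1$ and $T\ge2$,
\[
0\le\Reg_T^*(T)-KL\,(qRT+a\,v_T)\le C\,K(M+1)LR\,(R/r)^2\,T^{2/5}\sqrt{\ln T}.
\]
For the box one can take $(R/r)^2=D$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:fixed}.
\end{proof}

Up to $o(\sqrt T)$, the problem therefore splits into $q$ blocks that are never observed and $a$ blocks that are always observed. The learner in this theorem uses the functions $V_n$, and we do not claim that it is efficient.

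\subsection{Comparison with model averaging}
Say that a learner \emph{freezes missing blocks} if $\theta^{t+1,m}=\theta^{t,m}$ whenever block $m$ is missing at every client in round $t$. The averaging rule of \cite{wang}, followed by projection onto $\X^{M+1}$, is of this kind.

\begin{theorem}\label{thm:frozen}
Let $\X$ be a box or a ball, and let $q\ge1$. Suppose that a learner freezes missing blocks and has expected regret at most $KLR\,\rho_T$ whenever no block is missing. For each $n\in\{1,\dots,T\}$, there is an instance satisfying Assumptions \ref{a:convex}--\ref{a:beta} on which
\[
\mathbb E\,\Reg_T\ge KLR\bigl[2q(T-2n)-\rho_TT/n\bigr].
\]
In particular, if $\rho_T=o(T)$, its worst-case regret is at least $(2-o(1))\,qKLRT$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:frozen}.
\end{proof}

A sharper analysis of averaging could therefore not have produced \eqref{eq:new}.

The dependence of \eqref{eq:old} on $E$ also needs a correction. Start averaging at $\Theta^1=0$, let modality $1$ always be missing, and let $u$ be a vertex of the box. Give every client the loss
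\[
L\bigl(\sqrt{R^2+\|\theta^1-u\|^2}-R\bigr)
\]
in every round. This loss is convex, smooth and $L$-Lipschitz, and it has a global minimizer in $\X^{M+1}$. All available gradients vanish, so the model stays at zero. The regret is $(\sqrt2-1)KLRT$ for all $\eta$ and $E$. Yet \eqref{eq:old} tends to zero when $\eta=E^{-1/2}$ and $E\to\infty$.

Comparison with \cite[Theorem 2]{wang} suggests that the last three terms of \eqref{eq:old} lack a factor $E$. Restoring it gives the bound for $E=1$ with $\eta E$ in place of $\eta$, so we compare with that case. Its linear term is $2\sqrt D$ times ours. For $\Theta^1=0$, a comparator at a vertex and the best $\eta$, its other terms sum to
\[
K(M+1)LR\sqrt T\cdot\sqrt{10-4\beta+4D(M+1)\varphi\sigma/L}.
\]
In \eqref{eq:new}, the last factor is replaced by $\beta$.

\section{Modality Mitigation with Estimated Gradients}
By Theorem~\ref{thm:lower}, sublinear regret requires either rare failures or some information about the missing gradients. The prototype method of \cite{wang} is meant to supply such information, but it has no regret guarantee. We now determine what estimates of a given accuracy are worth.

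Suppose that, for each block, client $k$ reports a vector $\tilde G_k^{t,m}$ and a number $\varepsilon_k^{t,m}\in[0,L]$ such that
\begin{equation}\label{eq:cert}
\|\tilde G_k^{t,m}\|\le L,\qquad\|\tilde G_k^{t,m}-\nabla_mF_k^t(\Theta^t)\|\le\varepsilon_k^{t,m}.
\end{equation}
An exact gradient has $\varepsilon=0$, and a missing one can be reported as zero with $\varepsilon=L$. The server applies \eqref{eq:play} and \eqref{eq:update}, with \eqref{eq:gh} replaced by
\begin{equation}\label{eq:gh2}
g^{t,m}=\frac1{2KL}\sum_k\tilde G_k^{t,m},\qquad h^{t,m}=\frac1{2KL}\sum_k\varepsilon_k^{t,m}.
\end{equation}

\begin{theorem}\label{thm:impute}
Let $\mathcal E_T=\sum_{t,k,m}\varepsilon_k^{t,m}$. Under Assumptions \ref{a:convex}, \ref{a:lip} and \ref{a:dom}, this algorithm satisfies
\[
\Reg_T\le R\,\mathcal E_T+2K(M+1)LR\sqrt T.
\]
Conversely, let $\X$ be a box or a ball, and fix any numbers $\varepsilon_k^{t,m}\in[0,L]$. Every learner that sees only the reports has expected regret at least $R\,\mathcal E_T$ on some instance satisfying \eqref{eq:cert}.
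\end{theorem}
\begin{proof}
See Appendix~\ref{app:impute}.
\end{proof}

\textbf{Remark 1 (Sublinear Regret):} On a box or a ball, with the other parameters fixed, \eqref{eq:cert} suffices for sublinear regret if and only if $\mathcal E_T=o(T)$. The theorem requires valid error bounds. It does not assert that a particular prototype construction provides small ones.

\textbf{Remark 2 (Errors in Available Blocks):} In a real network, the loss of one input also changes the gradients of the head and of the other encoders. Condition \eqref{eq:cert} covers this effect. It also covers quantization and the bounded gradient noise of \cite{wang2}.

\section{Conclusion}
With adversarial sensor failures, MMO-FL can be run with regret at most $K(M+1)LR[(1-\beta)T+\beta\sqrt T]$ by discounting the server's state for missing blocks. This is the exact minimax value on balls of dimension at least two. On boxes, the linear term is exact, and in fixed dimension the next term is that of $\beta(M+1)$ games with complete data. Two questions remain open: the exact finite-horizon value for every box, and the optimal bound when the horizon is unknown.

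\appendices
\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
We first analyze one block and omit the index $m$.

\begin{lemma}\label{lem:block}
Let $h^t\in[0,1]$ and $\|g^t\|\le1-h^t$ for all $t$. For every $u\in\X$, the points produced by \eqref{eq:play} and \eqref{eq:update} satisfy
\[
\sum_{t=1}^T\Bigl(\ip{g^t}{\theta^t-u}+h^t\|\theta^t-u\|\Bigr)\le R\Bigl[\sqrt T+\sum_{t=1}^Th^t(1-w_t)\Bigr].
\]
\end{lemma}
\begin{proof}
Rescaling $\X$, we may take $R=1$. Define
\[
P_s(S)=\sqrt{\|S\|^2+s}-\ip Su.
\]
Each $P_s$ is convex, $P_T(0)=\sqrt T$, and $P_0\ge0$. Fix a round and drop the index $t$. Write $c=\sqrt{\|S\|^2+s}$, so that $z=S/c$, and note that $w=\sqrt s-\sqrt{s-1}$.

\emph{Step 1: the projection.} We have $\|\hat g\|\le\|g\|$ and $\|\theta-u\|\le\|z-u\|$. We claim that $\ip g{\theta-u}\le\ip{\hat g}{z-u}$. If $\ip g\nu\ge0$, then $\hat g=g$ and $\ip g{z-\theta}\ge0$, which gives the claim. Otherwise $\hat g$ is orthogonal to $z-\theta$, and
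\[
\ip{\hat g}{z-u}=\ip{\hat g}{\theta-u}=\ip g{\theta-u}-\ip g\nu\ip\nu{\theta-u}\ge\ip g{\theta-u},
\]
because $\ip\nu{\theta-u}\ge0$ by the optimality condition for the projection.

\emph{Step 2: an observed gradient.} If $\|e\|\le1$, then
\[
\|S-e\|^2+s-1\le c^2-2c\ip ez\le(c-\ip ez)^2.
\]
Since $c\ge1\ge\ip ez$, taking square roots gives
\begin{equation}\label{eq:obs}
\ip e{z-u}+P_{s-1}(S-e)\le P_s(S).
\end{equation}

\emph{Step 3: a missing gradient.} Let $\lambda=\sqrt s/c$, so that $\|z\|^2=1-\lambda^2$. Let $\alpha=1-\ip zu=P_s(S)/c\ge0$. Since $\|u\|\le1$,
\[
\|z-u\|^2\le2\alpha-\lambda^2\le\alpha^2/\lambda^2,
\]
where the last inequality is $(\alpha/\lambda-\lambda)^2\ge0$. Hence
\begin{equation}\label{eq:dist}
\|z-u\|\le P_s(S)/\sqrt s.
\end{equation}
Put $\kappa=1-1/\sqrt s$. Then $0\le\kappa\sqrt s=\sqrt s-1\le\sqrt{s-1}$. The map $b\mapsto\sqrt{\kappa^2\|S\|^2+b^2}$ is $1$-Lipschitz, so
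\[
\sqrt{\kappa^2\|S\|^2+s-1}\le\kappa c+\sqrt{s-1}-(\sqrt s-1)=\kappa c+1-w.
\]
Thus $P_{s-1}(\kappa S)\le\kappa P_s(S)+1-w$. Adding \eqref{eq:dist} yields
\begin{equation}\label{eq:miss}
\|z-u\|+P_{s-1}(\kappa S)\le P_s(S)+1-w.
\end{equation}

\emph{Step 4: the general round.} Write $\hat g=(1-h)e$ with $\|e\|\le1$. The new state in \eqref{eq:update} is $S'=(1-h)(S-e)+h\kappa S$. Add \eqref{eq:obs} and \eqref{eq:miss} with weights $1-h$ and $h$. By Step 1 and the convexity of $P_{s-1}$,
\[
\ip g{\theta-u}+h\|\theta-u\|\le P_s(S)-P_{s-1}(S')+h(1-w).
\]
Summing over the rounds proves the lemma.
\end{proof}

Now fix a comparator $\Theta^*=(u^0,\dots,u^M)\in\X^{M+1}$. For $E=1$, the vector $KLg^{t,m}$ is the sum of the available gradients $\nabla_mF_k^t(\Theta^t)$. There are $Kh^{t,m}$ missing ones, each of norm at most $L$. Convexity and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:lin}
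\sum_k\bigl(F_k^t(\Theta^t)-F_k^t(\Theta^*)\bigr)\le KL\sum_{m=0}^M\Bigl(\ip{g^{t,m}}{\theta^{t,m}-u^m}+h^{t,m}\|\theta^{t,m}-u^m\|\Bigr).
\end{equation}
Sum over $t$, apply Lemma~\ref{lem:block} to each block, and use $K\sum_mh^{t,m}=\sum_kq_k^t$. This proves \eqref{eq:path}.

The numbers $1-w_t$ are nonnegative and decrease with $t$. If $q_k^t\le q$ and client $k$ has at most $H$ faulty rounds, then
\[
\sum_tq_k^t(1-w_t)\le q\sum_{t=1}^H(1-w_t)=q\bigl(H-\sqrt T+\sqrt{T-H}\bigr).
\]
Substituting this in \eqref{eq:path} and using $M+1-q=a$ gives $\mathcal B_T(H)$.\qed

\section{Proof of Theorem~\ref{thm:local}}\label{app:local}
Fix $t$ and $k$. Write $F=F_k^t$, $\Theta_\tau=\Theta_k^{t,\tau}$ and $G_\tau=\nabla F(\Theta_\tau)$, where the gradient includes the missing blocks. Two applications of convexity give
\begin{align*}
F(\Theta_0)-F(\Theta^*)&\le\ip{G_0}{\Theta_0-\Theta_\tau}+\ip{G_\tau}{\Theta_\tau-\Theta^*}\\
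&=\ip{G_\tau}{\Theta_0-\Theta^*}+\ip{G_0-G_\tau}{\Theta_0-\Theta_\tau}.
\end{align*}
Every gradient has norm at most $L\sqrt{M+1}$, so $\|\Theta_0-\Theta_\tau\|\le\eta\tau L\sqrt{M+1}$. The last inner product is therefore at most $2\eta\tau L^2(M+1)$. Under Assumption~\ref{a:smooth}, it is also at most $\varphi\eta^2\tau^2L^2(M+1)$.

Average over $\tau=0,\dots,E-1$. The mean of $2\tau$ is $E-1$, and the mean of $\tau^2$ is $(E-1)(2E-1)/6\le E(E-1)/3$. Each block of $E^{-1}\sum_\tau G_\tau$ has norm at most $L$. Summing block $m$ of this vector over the clients at which it is available gives $KLg^{t,m}$. Hence \eqref{eq:lin} holds with the additional term $K(M+1)L^2\eta(E-1)$, or $K(M+1)L^2\varphi\eta^2E(E-1)/3$ under Assumption~\ref{a:smooth}. The rest of Appendix~\ref{app:upper} applies unchanged.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
The upper bounds follow from Theorem~\ref{thm:upper}. For the lower bounds, recall that $\psi(Y)=R\|Y\|$ on the ball and $\psi(Y)=\sigma\|Y\|_1$ on the box.

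\begin{lemma}\label{lem:walk}
Let $D\ge2$ and $n\ge1$. There is a finitely valued martingale $Y_0=0,Y_1,\dots,Y_n$ in $\mathbb R^D$, with steps of norm at most one, such that $\psi(Y_n)\ge\gamma R\sqrt n$ on every path. One can take $\gamma=1$ on the ball and $\gamma=\sqrt{1-1/D}$ on the box. If $n$ divides $D$, one can take $\gamma=1$ on the box.
\end{lemma}
\begin{proof}
On the ball, let each step be a unit vector orthogonal to the current position, multiplied by a fresh uniform sign. Then $\|Y_n\|^2=n$.

On the box with $n$ dividing $D$, split the coordinates into $n$ groups of equal size. Let step $i$ be $\sqrt{n/D}$ times the indicator vector of group $i$, multiplied by a fresh uniform sign. Then $\|Y_n\|_1=\sqrt{Dn}$.

For the general box, let $b=\sqrt{n/(D-1)}$. Call a point of $[-b,b]^D$ \emph{terminal} if at least $D-1$ of its coordinates equal $\pm b$. If $Y_i$ is terminal, put $Y_{i+1}=Y_i$. Otherwise consider the compact convex set
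\[
\mathcal C=\{y\in[-b,b]^D:\ \ip{y-Y_i}{Y_i}=0,\ \|y-Y_i\|\le1\}.
\]
It contains $Y_i$, so $Y_i$ is a finite convex combination of its extreme points. Draw $Y_{i+1}$ from these points with the corresponding weights. This defines a martingale with steps of norm at most one.

Every nonterminal extreme point $y$ of $\mathcal C$ satisfies $\|y-Y_i\|=1$. Indeed, two coordinates of $y$ lie in $(-b,b)$, and some nonzero vector $v$ supported on them is orthogonal to $Y_i$. If $\|y-Y_i\|<1$, then $y\pm\epsilon v\in\mathcal C$ for small $\epsilon>0$, so $y$ is not extreme.

Consequently, if $Y_n$ is not terminal, every step has increased the squared norm by exactly one. In that case $\|Y_n\|_1\ge\|Y_n\|^2/b=n/b$. If $Y_n$ is terminal, then $\|Y_n\|_1\ge(D-1)b$. Both bounds equal $\sqrt{(D-1)n}$.
\end{proof}

We now construct a random instance. Choose a set $J$ of $q$ modalities. They are missing at every client in rounds $1,\dots,H$, and there are no other failures. All clients have the loss
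\[
F_k^t(\Theta)=-L\sum_{m=0}^M\ip{\xi^{t,m}}{\theta^m},
\]
where the sequences $(\xi^{t,m})_t$ are drawn in advance, independently for different $m$.

For $m\notin J$, use the steps of the martingale of Lemma~\ref{lem:walk} with $n=T$. Then $\psi(\sum_t\xi^{t,m})\ge\gamma R\sqrt T$.

For $m\in J$, draw a martingale $(Y_i)$ from the lemma with $n=T-H$, taking only $Y_0=0$ if $H=T$. Let $u\in\X$ be a point of norm $R$ with $\ip{Y_n}u=\psi(Y_n)$. Such a point exists on both the box and the ball. Draw an independent uniform sign $\zeta$, and put
\[
\xi^{t,m}=\zeta u/R\quad(t\le H),\qquad\xi^{t,m}=\zeta(Y_{t-H}-Y_{t-H-1})\quad(t>H).
\]
Testing against $\zeta u\in\X$ gives $\psi(\sum_t\xi^{t,m})\ge RH+\gamma R\sqrt{T-H}$.

Every learner has $\mathbb E\ip{\xi^{t,m}}{\theta^{t,m}}=0$ for all $t$ and $m$. If $m\in J$ and $t\le H$, the feedback so far depends only on the blocks outside $J$. The sign $\zeta$ is then independent of $(u,\theta^{t,m})$, which gives the claim. In the remaining cases, condition on the learner's random seed, on the other blocks, on the earlier martingale steps of block $m$, and on $\zeta$ if $m\in J$. This fixes $\theta^{t,m}$, while $\xi^{t,m}$ has conditional mean zero. Therefore
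\[
\mathbb E\,\Reg_T=KL\sum_m\mathbb E\,\psi\Bigl(\sum_t\xi^{t,m}\Bigr)\ge KLR\Bigl[qH+\gamma\bigl(a\sqrt T+q\sqrt{T-H}\bigr)\Bigr].
\]
Some fixed realization of the instance gives at least this expected regret. The three values of $\gamma$ give the three claims.\qed

\section{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}
Rescale so that $R=1$, and hence $r\le1$. Extend \eqref{eq:V} by $V_n=\psi+n$ for $n<0$.

\emph{Step 1: properties of $V_n$.} By induction, every $V_n$ is even, convex and $1$-Lipschitz. For convexity, note that the maximum in \eqref{eq:V} is jointly convex in $(x,S)$. Taking $e=0$ or $x=0$ in \eqref{eq:V} shows that $V_{n-1}\le V_n\le V_{n-1}+1$, and this also holds for $n\le0$. For every integer $n$ and every $S$, there is $x_n(S)\in\X$ with
\[
\ip e{x_n(S)}+V_{n-1}(S-e)\le V_n(S)\qquad\text{for all }\|e\|\le1.
\]
For $n\le0$, take $x_n(S)=0$.

Lemma~\ref{lem:block} with $h^t=0$ gives $v_n\le\sqrt n$ for $n\ge0$. Playing optimally for $T$ rounds and then restarting gives $v_{T+n}\le v_T+\sqrt n$.

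\emph{Step 2: the lower bound.} Let $\epsilon>0$. Restrict $e$ in \eqref{eq:V} to a finite $(\epsilon/2)$-net of the unit ball and apply the minimax theorem. For each $n\ge1$ and each $S$, this gives a finitely supported law of $e$ such that
\[
\mathbb E\bigl[\ip ex+V_{n-1}(S-e)\bigr]\ge V_n(S)-\epsilon\qquad\text{for every }x\in\X.
\]
Draw $e_t$ from this law with $n=T-t+1$ and $S=-\sum_{i<t}e_i$. The sequence does not depend on the learner. By telescoping, every learner has expected regret at least $v_T-T\epsilon$ on the losses $\ip{e_t}{\cdot}$.

In the construction of Appendix~\ref{app:lower} with $H=T$, use independent copies of $(-e_t)$ for the $a$ blocks outside $J$. For each block in $J$, use $\xi^{t,m}=\zeta u$ with a unit vector $u\in\X$ and a uniform sign $\zeta$. The expected regret is at least $KL[qT+a(v_T-T\epsilon)]$. Let $\epsilon\to0$.

\emph{Step 3: averaging over the horizon.} Put
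\[
p=T^{-4/5},\qquad n_0=\lceil p^{-1}\ln(1/p)\rceil,\qquad W=\sqrt{T+n_0}+1,\qquad\omega=pW/r.
\]
For $0\le s\le T$, define
\[
U_s=\sum_{j\ge0}p(1-p)^jV_{s+n_0-j},\qquad\bar x_s(S)=\sum_{j\ge0}p(1-p)^jx_{s+n_0-j}(S)\in\X.
\]
Each $U_s$ is even and convex. For $1\le s\le T$ and $\|e\|\le1$,
\begin{align}
\ip e{\bar x_s(S)}+U_{s-1}(S-e)&\le U_s(S),\label{eq:U1}\\
U_s-U_{s-1}&=p\,(V_{s+n_0}-U_{s-1})\in[0,1].\label{eq:U2}
\end{align}
Since $V_n\ge\psi+\min\{n,0\}$, we also have
\begin{equation}\label{eq:U3}
U_s\ge U_0\ge\psi-(1-p)^{n_0+1}/p\ge\psi-1.
\end{equation}
Moreover, $U_s(0)\le v_{s+n_0}\le W-1$. Let $\delta_s=U_s(0)-U_{s-1}(0)$. By \eqref{eq:U2} and \eqref{eq:U3}, $0\le\delta_s\le\min\{1,pW\}$.

\emph{Step 4: comparing time increments.} Fix $s\ge1$ and $S$, and write
\[
x=\bar x_s(S),\qquad y=\|x\|\le1,\qquad d=U_s(S)-U_{s-1}(S),\qquad A=U_{s-1}(S)-U_{s-1}(0).
\]
An even convex function is minimized at zero, so $A\ge0$. We claim that
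\begin{equation}\label{eq:claim}
\delta_s-d\le2\omega(y+\omega).
\end{equation}
We may assume that $d<\delta_s$, and hence $S\ne0$. From \eqref{eq:U2} and $V_{s+n_0}(S)\ge V_{s+n_0}(0)$ we get $\delta_s-d\le pA$. Also $\delta_s-d\le\delta_s\le pW$.

Convexity along the ray through $S$, followed by \eqref{eq:U1} with $e=-S/\|S\|$, gives
\[
\frac A{\|S\|}\le U_{s-1}\Bigl(S+\frac S{\|S\|}\Bigr)-U_{s-1}(S)\le y+d\le y+\omega.
\]
By \eqref{eq:U3}, $r\|S\|\le\psi(S)\le U_{s-1}(S)+1\le A+W$. Combining these bounds,
\[
\delta_s-d\le p\min\{A,W\}\le\frac{2pWA}{A+W}\le\frac{2pW}{r}\cdot\frac{A}{\|S\|}\le2\omega(y+\omega).
\]
This proves \eqref{eq:claim}.

\emph{Step 5: a missing gradient.} Fix $u\in\X$ and let $Q_s(S)=U_s(S)-\ip Su$. If $y>0$, convexity and \eqref{eq:U1} with $e=x/y$ give
\[
U_{s-1}(S-x)\le yU_{s-1}(S-x/y)+(1-y)U_{s-1}(S)\le U_s(S)-y^2-(1-y)d.
\]
The resulting inequality also holds for $y=0$. In addition,
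\[
\|x-u\|\le\tfrac12\bigl(1+\|x-u\|^2\bigr)\le1+\tfrac12y^2-\ip xu.
\]
Adding the last two inequalities, and then using \eqref{eq:claim} and $\delta_s\le\omega$, we obtain
\begin{align}
\|x-u\|+Q_{s-1}(S-x)-Q_s(S)
&\le1-\delta_s-\tfrac12y^2+y\delta_s+(1-y)(\delta_s-d)\notag\\
&\le1-\delta_s-\tfrac12y^2+3\omega y+2\omega^2\notag\\
&\le1-\delta_s+7\omega^2.\label{eq:U4}
\end{align}

\emph{Step 6: the learner.} Use \eqref{eq:gh} with $E=1$. For each block, start with $S=0$, play $x=\bar x_s(S)$ with $s=T-t+1$, and move to $S'=S-g-hx$. Writing $g=(1-h)e$ with $\|e\|\le1$, we have $S'=(1-h)(S-e)+h(S-x)$. Convexity, \eqref{eq:U1} and \eqref{eq:U4} give
\[
\ip g{x-u}+h\|x-u\|\le Q_s(S)-Q_{s-1}(S')+h(1-\delta_s+7\omega^2).
\]
Sum over rounds and blocks. We have $Q_0\ge-1$ by \eqref{eq:U3}, as well as $\sum_mh^{t,m}\le q$ and $\delta_s\le1$. Hence \eqref{eq:lin} yields
\begin{align*}
\frac{\Reg_T}{KL}&\le(M+1)\bigl(U_T(0)+1\bigr)+q\bigl(T-U_T(0)+U_0(0)+7\omega^2T\bigr)\\
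&\le qT+a\,v_T+(M+1)\bigl(\sqrt{n_0}+1+7\omega^2T\bigr).
\end{align*}
The second line uses $U_T(0)\le v_T+\sqrt{n_0}$ and $U_0(0)\le\sqrt{n_0}$. Finally, $n_0=O(T^{4/5}\ln T)$ and $W^2=O(T)$, so $\omega^2T=O(T^{2/5}/r^2)$. This proves the upper bound.\qed

\section{Proof of Theorem~\ref{thm:frozen}}\label{app:frozen}
Choose a set $J$ of $q$ modalities and a point $u\in\X$ of norm $R$. Let
\[
\ell(\Theta)=\sum_{m\in J}\bigl(1-\ip u{\theta^m}/R^2\bigr).
\]
On $\X^{M+1}$, this function has minimum $0$ and maximum $2q$. All clients will have the same loss, and we measure total losses in units of $KLR$.

In a first instance, nothing is missing. The loss is $LR\,\ell$ in rounds $1,\dots,n$ and zero afterwards. The hypothesis gives $\sum_{t\le n}\mathbb E\,\ell(\Theta^t)\le\rho_T$. Thus $\mathbb E\,\ell(\Theta^{t_0})\le\rho_T/n$ for some $t_0\le n$.

A second instance agrees with the first before round $t_0$. From round $t_0$ on, the modalities in $J$ are missing at every client, and the loss is $LR(2q-\ell)$. The model $\Theta^{t_0}$ has the same law as in the first instance, and its blocks in $J$ never change again. All losses are nonnegative on $\X^{M+1}$, so the learner's expected total loss is at least $2q(T-n)-\rho_TT/n$. A comparator with $\theta^m=-u$ for $m\in J$ has total loss $2q(t_0-1)\le2qn$. Subtracting gives the stated bound. For the last claim, take $n=\lfloor\sqrt{\rho_TT}\rfloor+1$.\qed

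\section{Proof of Theorem~\ref{thm:impute}}\label{app:impute}
By \eqref{eq:cert} and \eqref{eq:gh2}, $\|g^{t,m}\|\le\frac12\le1-h^{t,m}$, so Lemma~\ref{lem:block} applies. Also,
\[
\ip{\nabla_mF_k^t(\Theta^t)}{\theta^{t,m}-u^m}\le\ip{\tilde G_k^{t,m}}{\theta^{t,m}-u^m}+\varepsilon_k^{t,m}\|\theta^{t,m}-u^m\|.
\]
Hence \eqref{eq:lin} holds with $2KL$ in place of $KL$, and
\[
\Reg_T\le2KLR\sum_{m=0}^M\Bigl(\sqrt T+\sum_th^{t,m}\Bigr)=2K(M+1)LR\sqrt T+R\,\mathcal E_T.
\]

For the converse, take $u\in\X$ of norm $R$ and a uniform sign $\zeta$. Let all reported vectors be zero, and let
\[
F_k^t(\Theta)=-\frac\zeta R\sum_m\varepsilon_k^{t,m}\ip u{\theta^m}.
\]
Then \eqref{eq:cert} holds. The learner's models are independent of $\zeta$, so its expected loss is zero. The comparator whose blocks all equal $\zeta u$ has total loss $-R\,\mathcal E_T$. One of the two values of $\zeta$ therefore gives expected regret at least $R\,\mathcal E_T$.\qed

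\end{document}
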